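# What Eigenvalues Can Guarantee: Optimal Convergence Rates for the Generalized Linear Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Tang and Ren proposed a projection method for the variational form of the generalized linear complementarity problem (GLCP). Its step size comes from the spectral radius of a nonsymmetric $n\times n$ matrix $G$. We determine how far any method can go with such information, when cost is the number of products with $G$ and $G^T$. For monotone problems with an arbitrary prescribed spectrum, we find the worst-case cost of reaching a given residual, up to absolute multiplicative and additive constants. The lower bound covers randomized algorithms, and a deterministic method with a fixed step size attains it. Suppose that only a bound $\rho$ on the spectral radius is prescribed, and that a local error bound holds with constant $\tau\ge 1/\rho$. Then, for large $n$ and small $\varepsilon$, reducing the distance to the solution set by the factor $\varepsilon$ costs $\Theta(\min\{n,\sqrt{n\rho\tau\ln(1/\varepsilon)}\})$ products for monotone problems. For pseudomonotone problems it costs $\Theta(n)$, whatever the spectrum.**

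***Index Terms*—GLCP, spectral radius, nonnormal matrix, lower complexity bound, optimal convergence rate.**

## I. INTRODUCTION

Consider affine maps $f(x)=Mx+p$ and $g(x)=Nx+q$ from $R^n$ to $R^m$, and a polyhedral cone $K\subseteq R^m$ with dual cone $K^0$. The GLCP ([1, 2]) asks for $x^*\in R^n$ with

$$f(x^*)\in K,\qquad g(x^*)\in K^0,\qquad f(x^*)^Tg(x^*)=0.\tag{1.1}$$

Liu, Tang and Ren [1] pass from (1.1) to an affine variational inequality with matrix $G=M^TN$. They apply a hyperplane projection method of the kind studied in [3, 4], and state an $O(1/\sqrt k)$ rate for pseudomonotone problems. What sets their method apart is that the spectral radius of $G$ takes the place of a line search on the mapping. Since $G$ need not be normal, this can fail (Example 2.1). It nevertheless raises a natural question: what is the best rate that eigenvalues can guarantee?

Sharp rates are known in terms of singular values. Affine problems over polyhedra have a local error bound [5], which gives linear convergence of extragradient methods [6]. For monotone problems with error bound constant $\tau$, restarted anchored methods [7, 8] use $O(\|G\|\tau\ln(1/\varepsilon))$ products when $\|G\|\tau\geq1$. This order is optimal for deterministic algorithms [9], and for randomized ones when the dimension is much larger than the number of products [10, 11]. The randomized bounds of [12, 13] apply in proportional dimension but lose logarithmic factors. Decay of the singular values is exploited in [14, 15].

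Eigenvalues are less informative. They describe asymptotic rates [16], and spectral parameters for transpose-free linear solvers are studied in [17]. For general matrices, however, any spectrum is compatible with any nonincreasing GMRES convergence curve [18]. We know of no earlier matching bounds for monotone problems with prescribed eigenvalues.

For a spectrum $\Lambda=(\lambda_1,\dots,\lambda_n)$ in the closed right half-plane, put

$$\nu(t)=\#\{j:|\lambda_j|>t\}+\frac1t\sum_{|\lambda_j|\le t}\operatorname{Re}\lambda_j,\qquad \Phi(s)=\inf_{t>0}\{\nu(t)+st\}.\tag{1.2}$$

Our main result, Theorem 4.2, concerns monotone problems with spectrum $\Lambda$. The worst-case cost of making the residual at most $\varepsilon$ times the initial distance is of order $\Phi(1/\varepsilon)$, up to an additive constant. Under an error bound, the cost of reducing the distance by a small factor $\varepsilon$ is of order $\Phi(\tau\ln(1/\varepsilon))$, up to an additive $O(\ln(1/\varepsilon))$. The sum in (1.2) is the price of nonnormality: many small positive eigenvalues can be as harmful as a few large imaginary ones.

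Section 2 gives the variational form and the spectral estimates behind (1.2). Section 3 presents an algorithm that attains these costs. Section 4 proves the lower bounds, derives the law for the spectral radius, and treats pseudomonotone problems. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $P_V$ is the projection onto $V$. For a symmetric matrix $H$, $n(y;H)$ is the number of eigenvalues greater than $y$. The letters $c,C$ denote positive absolute constants. We put $L=\ln(1/\varepsilon)$ and $\varepsilon_0=e^{-35}$.

## II. REFORMULATION OF THE GLCP AND SPECTRAL ESTIMATES

Let $F(x)=Gx+h$ with $G=M^TN$ and $h=M^Tq$, and let $\Omega=\{x: f(x)\in K\}$. As in [1], we study the problem of finding $x^*\in\Omega$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in\Omega.\tag{2.1}$$

Every solution of (1.1) solves (2.1), and the two problems coincide when $M=I$ and $p=0$. Our upper bounds concern (2.1). In all our hard instances, (1.1) and (2.1) have the same solution.

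The solution set $\Omega^*$ of (2.1) is assumed nonempty. Given a starting point $x^0\in\Omega$, put $D=dist(x^0,\Omega^*)$. With $\mathcal N_\Omega$ the normal cone, define

$$res(x)=dist(0,F(x)+\mathcal N_\Omega(x)).$$

The projection residue $r(x,\beta)=x-P_\Omega(x-\beta F(x))$ of [1] satisfies $\|r(x,\beta)\|\le\beta\,res(x)$ on $\Omega$, with equality if $\Omega$ is a subspace. We use the local error bound

$$dist(x,\Omega^*)\le\tau\,res(x)\qquad\forall x\in\Omega\text{ with }\|x-x^0\|\le12D.\tag{2.2}$$

By [5] and compactness, every instance satisfies (2.2) for some $\tau$.

Write $G=S+J$ with $S$ symmetric and $J$ skew-symmetric. We call $G$ *monotone* if $S\succeq0$. A list $\Lambda$ is *admissible* if it is closed under conjugation and lies in the closed right half-plane. These lists are exactly the spectra of real monotone matrices.

**Example 2.1** Let $T_n$ be the lower triangular matrix with $1$ on the diagonal and $2$ everywhere below it. This matrix is also extremal in [19]. Its only eigenvalue is $1$, and its symmetric part is $\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the all-ones vector.

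Given the parameters $\sigma,\beta\in(0,1)$ of [1, Algorithm 3.1], take

$$\Omega=R^n,\quad \rho=\beta^{-1}-\sigma,\quad G=\rho T_n,\quad h=\mathbf 1,\quad x^0=0.$$

The step rule $\langle F(x),r\rangle\ge(\sigma+\eta\rho)\|r\|^2$ of that algorithm accepts $\eta=1$. Its trial point is $y^0=-\beta\mathbf 1$, and

$$\langle F(y^0),x^0-y^0\rangle=\beta n\,[1-n(1-\beta\sigma)].$$

For $n\ge1/(1-\beta\sigma)$ this is nonpositive, so the cut does not remove $x^0$. All iterates then equal $x^0$, which is not a solution. Thus the convergence theorem of [1] needs an additional hypothesis, even for monotone problems.

We next show that $\nu(t)$ controls the number of directions in which a monotone matrix can have size $t$. The argument of the determinant and the triangular model with rank-one symmetric part are classical tools for dissipative operators [20]. Theorem 2.1 is a form of the weak-type estimates of that theory.

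**Lemma 2.1** Let $Z=H_0+iH$, where $H_0\succ0$ and $H$ are Hermitian. Put $\Theta(Z)=\sum_j(\arg z_j+\pi/2)$, where the $z_j$ are the eigenvalues of $Z$ and $|\arg z_j|<\pi/2$. Then

$$\Theta(Z)=\sum_j(\arctan\mu_j+\pi/2),$$

where the $\mu_j$ are the eigenvalues of $H_0^{-1/2}HH_0^{-1/2}$.

**Proof** For invertible $X$, the eigenvalues of $X^*ZX$ have positive real parts, so $\Theta(X^*ZX)$ is continuous in $X$. It is constant modulo $2\pi$, because $\det(X^*ZX)=|\det X|^2\det Z$. The invertible complex matrices form a connected set, so it is constant. Take $X=H_0^{-1/2}$. ∎

**Theorem 2.1** Let $G$ be monotone with spectrum $\Lambda$, and let $t>0$. Then $n(t;S)\le\nu(t)$ and $n(4t^2;J^TJ)\le4\nu(t)$.

**Proof** Consider the invariant subspace of $G$ belonging to the eigenvalues of modulus at most $t$. Its codimension is $\#\{j:|\lambda_j|>t\}$. The compression of $S$ to it is positive semidefinite with trace $\sum_{|\lambda_j|\le t}\operatorname{Re}\lambda_j$. Interlacing gives the first claim.

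For the second, take $\delta>0$ and apply Lemma 2.1 to

$$Z=G+\delta I-2itI=(S+\delta I)+iH,\qquad H=-iJ-2tI.$$

The matrix $H$ has $l=\frac12n(4t^2;J^TJ)$ positive eigenvalues. By the law of inertia, $\Theta(Z)\ge l\pi/2$.

An eigenvalue with $|\lambda_j|>t$ contributes at most $\pi$ to $\Theta(Z)$. One with $|\lambda_j|\le t$ contributes

$$\arctan\frac{\operatorname{Re}\lambda_j+\delta}{2t-\operatorname{Im}\lambda_j}\le\frac{\operatorname{Re}\lambda_j+\delta}{t}.$$

Letting $\delta\to0$ gives $l\pi/2\le\pi\nu(t)$. ∎

The converse holds in a strong form: the large directions can be made purely skew-symmetric, even when all eigenvalues are real.

**Theorem 2.2** Let $\Lambda$ be admissible, $t>0$ and $l=\lfloor\nu(t)/18\rfloor$. There is a real monotone matrix $G_0$ with spectrum $\Lambda$ whose compression to some $2l$-dimensional subspace is, in an orthonormal basis,

$$t\begin{pmatrix}0&I_l\\-I_l&0\end{pmatrix}.\tag{2.3}$$

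**Proof** Call the contribution of an eigenvalue to $\nu(t)$ its weight. Weights lie in $[0,1]$. We can therefore select greedily $2l$ disjoint groups of eigenvalues, each closed under conjugation and of total weight in $[7,9)$.

We claim that each group is the spectrum of a monotone matrix $G'=S'+J'$ for which there are orthonormal vectors $a,b\in\ker S'$ with $a^TJ'b\ge t$.

If the group contains a purely imaginary eigenvalue of modulus greater than $t$, a real normal matrix will do. Otherwise its members on the imaginary axis have weight zero, and we place them in a separate skew-symmetric block. So assume that all real parts are positive.

Take a diagonal block $(\lambda)$ for each real eigenvalue, and a diagonal block

$$\begin{pmatrix}2\operatorname{Re}\lambda&-|\lambda|\\|\lambda|&0\end{pmatrix}$$

for each nonreal conjugate pair. The symmetric part of the $j$th block has the form $u_ju_j^T$. Put $2u_iu_j^T$ in block position $(i,j)$ for $i>j$, and zeros above the diagonal blocks. The resulting matrix $G'$ has the required spectrum, and $S'=uu^T$, where $u$ stacks the vectors $u_j$.

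Suppose that the compression of $J'$ to $u^\perp$ has norm less than $t$. Then the form of $H=-iJ'-tI$ is at most $-\gamma\|\cdot\|^2$ on the complexification of $u^\perp$, for some $\gamma>0$. Apply Lemma 2.1 with $H_0=uu^T+\delta I$. By the minimax principle, all the $\mu_j$ but one are at most $-\gamma/\delta$. Letting $\delta\to0$ gives

$$\sum_\lambda\alpha(\lambda)\le\pi,\qquad\alpha(\lambda):=\arg(\lambda-it)+\pi/2=\arg(t+i\lambda)\in(0,\pi),\tag{2.4}$$

where the sum runs over the group. On the other hand,

$$\alpha(\lambda)+\alpha(\bar\lambda)=\arg\left(t^2-|\lambda|^2+2it\operatorname{Re}\lambda\right).$$

If $|\lambda|>t$, this is at least $\pi/2$. If $|\lambda|\le t$, it is at least $\arctan(2\operatorname{Re}\lambda/t)\ge\operatorname{Re}\lambda/t$. In both cases it is at least the weight of $\lambda$. Hence the sum in (2.4) is at least $7/2>\pi$, a contradiction. So the compression has norm at least $t$. A pair of its leading singular vectors, which are orthogonal by skew symmetry, proves the claim.

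Let $G_0$ be the direct sum of the $2l$ matrices just found and a real normal matrix carrying the unused eigenvalues. Let $a_j,b_j$ be the vectors of the $j$th summand. For $j\le l$, put $\tilde b_j=b_j\cos\phi_j+b_{l+j}\sin\phi_j$, with $\phi_j$ chosen so that $a_j^TG_0\tilde b_j=t$. In the basis $a_1,\dots,a_l,\tilde b_1,\dots,\tilde b_l$ the compression is (2.3). ∎

## III. ALGORITHM AND CONVERGENCE RATE

This section gives a method with a fixed step size, under the following hypothesis.

**Assumption 3.1** The matrix $G$ is monotone and has spectrum $\Lambda$.

The outer iteration and its potential function are those of the anchored extragradient method [7, 8]. When a trial step fails, we keep the step size and move a low-rank part of $G$ into an explicit model. This idea is due to Karmarkar, O'Carroll and Sidford [15], who analyze it with Schatten norms. Our updates keep the model monotone, and their number is controlled by $\nu(t)$.

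**Algorithm 3.1.**

**Step 0.** Choose $t>0$. Set $\eta=1/(40t)$, $E_S=S$, $E_J=J$, $v^0=0$ and $k=0$.

**Step 1.** Put $E=E_S+E_J$, $\hat G=G-E$, and

$$\bar x^k=\frac{kx^k+x^0}{k+1},\qquad y^k=\bar x^k-\frac{k}{k+1}\eta v^k.$$

Find $x\in\Omega$ such that

$$\bar x^k-x-\eta\left[F(y^k)+\hat G(x-y^k)\right]\in\mathcal N_\Omega(x),\tag{3.1}$$

and put $w=x-y^k$.

**Step 2.** If $\|E_Sw\|>10t\|w\|$, put $a=E_Sw$, replace $E_S$ by $E_S-E_Saa^TE_S/(a^TE_Sa)$, and return to Step 1.

**Step 3.** If $\|E_Jw\|>10t\|w\|$, let $P$ be the projection onto $(E_J^TE_Jw)^\perp$, replace $E_J$ by $PE_JP$, and return to Step 1.

**Step 4.** Set $x^{k+1}=x$ and $v^{k+1}=(\bar x^k-x)/\eta+Ew$. Increase $k$ by one and return to Step 1.

**Remark 3.1** Only the low-rank matrices $S-E_S$ and $J-E_J$ are stored, and each pass uses at most $C$ products with $G$ and $G^T$. The updates preserve $0\preceq E_S\preceq S$ and the skew symmetry of $E_J$. Thus $\hat G$ is monotone and explicitly known. Problem (3.1) is therefore strongly monotone, has a unique solution, and needs no further products. For $\hat G=0$ it is a projection onto $\Omega$. By (3.1), $v^k\in F(x^k)+\mathcal N_\Omega(x^k)$ for all $k\ge1$.

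To count the updates, define $\Psi_s(H)=s^{-1}\int_s^{2s}n(y;H)\,dy$ for $s>0$. This function is nondecreasing in the semidefinite order, and $0\le\Psi_s(H)\le n(s;H)$.

**Lemma 3.1** Let $H\succeq0$ and $u^THu>10s\|u\|^2$. If $P$ is the projection onto $(Hu)^\perp$, then $\Psi_s(PHP)\le\Psi_s(H)-\frac12$.

**Proof** Normalize $\|u\|=1$. Put $\gamma=u^THu-10s>0$ and $H_1=P(H-\frac s2uu^T)P$. For $y\in[s,2s]$, $x\perp Hu$ and $\alpha\in R$,

$$\begin{aligned}(x+\alpha u)^T(H-yI)(x+\alpha u)&\ge x^T(H-yI)x-2y\alpha\,u^Tx+(8s+\gamma)\alpha^2\\&\ge x^T(H_1-yI)x+\gamma\alpha^2.\end{aligned}$$

The second inequality uses $y^2/(8s)\le s/2$. Eigenvectors of $H_1$ with eigenvalues above $y$ lie in $(Hu)^\perp$, while $u$ does not. Hence $n(y;H)\ge n(y;H_1)+1$, and so $\Psi_s(H_1)\le\Psi_s(H)-1$.

The function $n(y;PHP)-n(y;H_1)$ is nonnegative, and its integral over $R$ is $\operatorname{tr}(PHP-H_1)\le s/2$. Therefore $\Psi_s(PHP)\le\Psi_s(H_1)+\frac12$. ∎

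**Lemma 3.2** Under Assumption 3.1, Steps 2 and 3 make at most $10\nu(t)$ updates in total.

**Proof** At an update in Step 2, let $H=E_S$ and $u=H^{1/2}w$. Then

$$u^THu=\|Hw\|^2>10t\|w\|\|Hw\|\ge10t\|u\|^2.$$

With $P$ as in Lemma 3.1, the new $E_S$ equals $H^{1/2}PH^{1/2}$, which has the same eigenvalues as $PHP$. So $\Psi_t(E_S)$ falls by at least $\frac12$.

At an update in Step 3, let $H=E_J^TE_J$, $u=w$ and $s=4t^2$. The new value of $E_J^TE_J$ is $PE_J^TPE_JP\preceq PHP$. So $\Psi_{4t^2}(E_J^TE_J)$ falls by at least $\frac12$.

By Theorem 2.1, the two potentials start at no more than $\nu(t)$ and $4\nu(t)$. ∎

**Theorem 3.1** Under Assumption 3.1, for every $k\ge1$,

$$res(x^k)\le80tD/k,\qquad\|x^k-x^0\|\le6D,$$

and $x^k$ is computed with at most $C(k+\nu(t))$ products.

**Proof** The count follows from Lemma 3.2. Translate so that $x^0=0$, and take $x^*\in\Omega^*$ with $\|x^*\|=D$. Put $u^k=k\eta v^k$ and $b^k=(k+1)x^{k+1}-kx^k$. At an accepted step,

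$$(k+1)w=b^k+u^k,\qquad(k+1)\eta Ew=b^k+u^{k+1}.$$

Since $\eta\|Ew\|\le\frac12\|w\|$, we get

$$\|b^k+u^{k+1}\|\le\tfrac12\|b^k+u^k\|.\tag{3.2}$$

In particular, $\frac12\|u^{k+1}\|^2-\frac12\|u^k\|^2+\langle u^{k+1}-u^k,b^k\rangle\le0$. Moreover,

$$\langle u^{k+1}-u^k,b^k\rangle=\langle u^{k+1},x^{k+1}\rangle-\langle u^k,x^k\rangle+k(k+1)\eta\langle v^{k+1}-v^k,x^{k+1}-x^k\rangle.$$

The last term is nonnegative because $F+\mathcal N_\Omega$ is monotone. Hence $\frac12\|u^k\|^2+\langle u^k,x^k\rangle$ is nonincreasing, and it is zero at $k=0$.

Monotonicity also gives $\langle u^k,x^k-x^*\rangle\ge0$. So $\frac12\|u^k\|^2\le-\langle u^k,x^*\rangle$, and $\|u^k\|\le2D$. This is the residual bound.

By (3.2), $\|b^k+u^{k+1}\|\le\|u^{k+1}-u^k\|\le4D$. Now

$$(k+1)(x^{k+1}-x^*)+u^{k+1}=k(x^k-x^*)-x^*+(b^k+u^{k+1}),$$

and the two terms on the left have a nonnegative inner product. Thus $(k+1)\|x^{k+1}-x^*\|\le k\|x^k-x^*\|+5D$. By induction $\|x^k-x^*\|\le5D$. ∎

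**Theorem 3.2** Let Assumption 3.1 and (2.2) hold, and let $\varepsilon\le\frac12$. Restart Algorithm 3.1 from its current point after every $\lceil160t\tau\rceil$ accepted steps, keeping $E_S$ and $E_J$. Then $dist(x,\Omega^*)\le\varepsilon D$ is reached within $C(\nu(t)+t\tau L+L)$ products.

**Proof** We show by induction that run $j=0,1,\dots$ starts within $2^{-j}D$ of $\Omega^*$. If this holds up to run $j$, Theorem 3.1 shows that this run ends within $\sum_{i\le j}6\cdot2^{-i}D\le12D$ of the original starting point. So (2.2) applies at its end point, and the residual bound gives distance at most $2^{-j-1}D$.

Hence $\lceil\log_2(1/\varepsilon)\rceil$ runs suffice. The proof of Lemma 3.2 bounds the updates of all runs together. ∎

## IV. LOWER BOUNDS AND OPTIMALITY

We now allow arbitrary algorithms. An algorithm is given $\Omega$, $h$, $x^0$, $\Lambda$ and the parameters $\varepsilon,\tau$. It learns about $G$ through adaptively chosen products $Gv$ and $G^Tv$, and all other computation is free. It may be randomized, and it must return a suitable $x\in\Omega$ with probability at least $2/3$ on every instance.

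Let $\mathcal C_{res}(\Lambda,\varepsilon)$ be the least number of products that guarantees $res(x)\le\varepsilon D$ on monotone instances with spectrum $\Lambda$. Let $\mathcal C_{dist}(\Lambda,\tau,\varepsilon)$ be the least number that guarantees $dist(x,\Omega^*)\le\varepsilon D$ on those that also satisfy (2.2). Both are at most $n$, since $n$ products reveal $G$.

Theorem 2.2 supplies only about $\nu(t)$ dimensions. We therefore need a problem that is hard in dimension proportional to the number of products, with no logarithmic loss. We condition a random matrix on the past queries, as is done for Wishart matrices in [12] and for one-sided queries to Haar matrices in [10].

In the next two lemmas, $U$ is a Haar-distributed unitary matrix on $\mathbb C^d$, $b$ is a fixed unit vector, and

$$0<\delta\le1,\qquad\theta=e^{-\delta},\qquad B=I-\theta U,\qquad\xi^*=B^{-1}b.$$

Note that $\delta/2\le1-\theta\le1-\theta^2\le2\delta$.

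**Lemma 4.1** Let $d\ge4k+1$. Suppose that an algorithm makes at most $k$ products with $U$ or $U^*$, one of which is $U\xi$ for its output $\xi$. Then, with probability at least $\frac12$,

$$\|b-B\xi\|\ge\frac{\delta}{70}e^{-6\delta k}\|\xi^*\|.\tag{4.1}$$

**Proof** Fix the internal randomness. After $j$ queries, $U$ is known on a subspace $V$, which it maps onto $W=UV$. We may assume that exactly $k$ queries are made, and that each asks either for $w=Uv$ with a unit $v\in V^\perp$, or for $v=U^*w$ with a unit $w\in W^\perp$. Thus $\dim V=j$.

By invariance of Haar measure, the restriction $U:V^\perp\to W^\perp$ is conditionally Haar distributed. So the answer is uniform on the unit sphere of $W^\perp$ or of $V^\perp$, respectively.

Define the known quantities

$$T=UP_V,\qquad R=(I-\theta T)^{-1},\qquad z=P_{V^\perp}Rb.$$

Initially $R=I$ and $z=b$. Since $T^*T=P_V$ and $TT^*=P_W$,

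$$R+R^*-I=R^*(I-\theta^2P_V)R=R(I-\theta^2P_W)R^*.\tag{4.2}$$

For $w\in W^\perp$, the sum $Rw=w+\theta TRw$ is orthogonal. Hence

$$\|P_{V^\perp}Rw\|^2=\|w\|^2-(1-\theta^2)\|P_VRw\|^2.\tag{4.3}$$

*The effect of one query.* A query replaces $T$ by $T+wv^*$. Put $u=\theta P_{V^\perp}Rw$, so that $\|u\|\le\theta<1$ by (4.3). For either type of query, the conditional law of $wv^*$ is unchanged when it is multiplied by a complex number $\zeta$ of modulus one. For the update $T+\zeta wv^*$, the Sherman–Morrison formula gives

$$R'(\zeta)=R+\frac{\zeta\theta Rwv^*R}{1-\zeta v^*u},\qquad z'(\zeta)=z_\perp+\frac{\zeta\,v^*z}{1-\zeta v^*u}\,u_\perp,$$

where $\perp$ denotes the component orthogonal to $v$.

The average of $R'(\zeta)$ over the unit circle is $R$. Therefore $\mathbb ER=I$ at every step. By (4.2),

$$\mathbb E\|z\|^2\le\mathbb E\,b^*(R+R^*-I)b=1.\tag{4.4}$$

By (4.2) and $RP_{V^\perp}=P_{V^\perp}$,

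$$\mathbb E\|P_VRP_{W^\perp}\|_F^2\le\mathbb E\operatorname{tr}\big(P_V(R+R^*-I)\big)=j+2\operatorname{Re}\mathbb E(\operatorname{tr}R-d)=j.\tag{4.5}$$

Let $\Pi$ be the projection onto $\{v,z\}^\perp$. The vector function

$$\psi(\zeta)=(I-\Pi)z'(\zeta)+\zeta^{-1}\Pi z'(\zeta)$$

is holomorphic on a neighborhood of the closed unit disc. It has the same norm as $z'(\zeta)$ on the circle, and $\psi(0)=z_\perp+(v^*z)\Pi u$. Since $\ln\|\psi\|^2$ is subharmonic, the average of $\ln\|z'(\zeta)\|^2$ over the circle is at least

$$\ln\left(\|z_\perp\|^2+|v^*z|^2\|\Pi u\|^2\right).\tag{4.6}$$

*The expected decrease of $\ln\|z\|^2$.* Let $y$ be uniform on the unit sphere of $\mathbb C^s$, and let $0\preceq\Delta\preceq I$ have rank at most $r\le s-2$. Then

$$\mathbb E[-\ln(1-y^*\Delta y)]\le\frac{\operatorname{tr}\Delta}{s-r-1}.\tag{4.7}$$

Indeed, write $y$ as a normalized standard complex Gaussian vector $(y_1,y_2)$, with $y_1$ in an $r$-dimensional space containing the range of $\Delta$. The integrand is at most $y^*\Delta y/(1-y^*\Delta y)\le y_1^*\Delta y_1/\|y_2\|^2$. The mean of the last ratio is the right side of (4.7).

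We use (4.7) with $s=d-j$ and $r=j+2$. For $j<k$ we have $s-r-1\ge2k$.

For a query to $U$, the argument of the logarithm in (4.6) is at least $\|z\|^2\|\Pi u\|^2$. By (4.3), $\|\Pi u\|^2=\theta^2(1-w^*\Delta w)$, where $\Delta$ is defined on $W^\perp$ by

$$w^*\Delta w=(1-\theta^2)\|P_VRw\|^2+\|(I-\Pi)P_{V^\perp}Rw\|^2.$$

This $\Delta$ is determined before the answer is given. It satisfies $0\preceq\Delta\preceq I$, has rank at most $j+2$, and has trace at most $2\delta\|P_VRP_{W^\perp}\|_F^2+2$.

For a query to $U^*$, the argument in (4.6) is at least $\|z_\perp\|^2=\|z\|^2(1-v^*\Delta v)$, where $\Delta$ is now the projection onto the line through $z$.

In either case, the conditional expected decrease of $\ln\|z\|^2$ is at most

$$2\delta+\frac{2\delta\|P_VRP_{W^\perp}\|_F^2+2}{2k}.$$

In particular, $z$ stays nonzero almost surely. Summing and using (4.5), the final $z$ satisfies $\mathbb E[-\ln\|z\|^2]\le3\delta k+1$.

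*The residual.* The variable $\|z\|^2-1-\ln\|z\|^2$ is nonnegative, and by (4.4) its mean is at most $3\delta k+1$. By Markov's inequality, $\|z\|^2\ge e^{-12\delta k-5}$ with probability at least $\frac34$.

Expanding $\xi^*=\sum_j\theta^jU^jb$ and using invariance under $U\mapsto\zeta U$, we get $\mathbb E\|\xi^*\|^2=(1-\theta^2)^{-1}\le2/\delta$. So $\|\xi^*\|^2\le8/\delta$ with probability at least $\frac34$.

Finally, $\xi\in V$ implies $z=P_{V^\perp}R(b-B\xi)$, and (4.2) gives $\|P_{V^\perp}R\|^2\le2\|R\|\le4/\delta$. When both events occur,

$$\|b-B\xi\|^2\ge\frac\delta4\|z\|^2\ge\frac{\delta^2}{32e^5}e^{-12\delta k}\|\xi^*\|^2.$$

Since $32e^5<70^2$, this proves (4.1). ∎

**Lemma 4.2** Let $16/d\le\delta\le1$ and $\varepsilon\le e^{-34}$. An algorithm that returns $\xi_0$ with $\|\xi_0-\xi^*\|\le\varepsilon\|\xi^*\|$ with probability at least $\frac23$ needs at least $\min\{d/10,\,L/(12\delta)\}$ products with $U$ or $U^*$.

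**Proof** Suppose that it uses $k\le d/10$ products. Let $k'=\lceil1/\delta\rceil$, so that $k'\le d/8$ and $\delta k'\le2$. Define $\xi_{j+1}=b+\theta U\xi_j$, and let $\xi$ be the mean of $\xi_0,\dots,\xi_{k'-1}$. The distances $\|\xi_j-\xi^*\|$ do not increase. So, when the algorithm succeeds,

$$\|b-B\xi\|=\|\xi_{k'}-\xi_0\|/k'\le2\varepsilon\delta\|\xi^*\|.$$

Computing $\xi$ and $U\xi$ takes $k+k'$ products in all, and $4(k+k')+1\le d$. Since $\frac23+\frac12>1$, success and (4.1) can occur together. Hence $140\varepsilon\ge e^{-6\delta(k+k')}$, which gives $6\delta k\ge L-17\ge L/2$. ∎

**Theorem 4.1** Let $\Lambda$ be admissible and $t,\varepsilon>0$. Then

$$\mathcal C_{res}(\Lambda,\varepsilon)\ge c\min\{\nu(t),t/\varepsilon\}-C.$$

If also $t\tau\ge4$ and $\varepsilon\le\varepsilon_0$, then

$$\mathcal C_{dist}(\Lambda,\tau,\varepsilon)\ge c\min\{\nu(t),t\tau L\}-C.$$

Both bounds hold already for GLCPs with $M=I$, $p=0$ and $K$ a subspace.

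**Proof** Let $d=\lfloor\nu(t)/72\rfloor$. We may assume $d\ge16$. Take $G_0$ from Theorem 2.2 and identify $R^{2d}$ with $\mathbb C^d$. There is an orthogonal decomposition $R^n=(\mathbb C^d)^4\oplus R^{n-8d}$ in which the compression of $G_0$ to the first summand is

$$(x_1,x_2,y_1,y_2)\mapsto t(y_1,y_2,-x_1,-x_2).$$

Let $Q_U$ be the real orthogonal map that applies $U$ to $x_2$ and fixes the other components. Put $G_U=Q_U^TG_0Q_U$. This matrix is monotone with spectrum $\Lambda$ for every $U$. A product with $G_U$ or $G_U^T$ can be simulated by two products with $U$ or $U^*$.

Let $\Omega=K$ be the image of the isometry

$$(\xi,\chi)\mapsto\left(\frac{\xi}{\sqrt2},\ \frac{\xi}{\sqrt2},\ \frac{\chi}{\sqrt{1+\theta^2}},\ \frac{-\theta\chi}{\sqrt{1+\theta^2}},\ 0\right),$$

and use $(\xi,\chi)$ as coordinates on it. Put $\omega=t/\sqrt{2(1+\theta^2)}\ge t/2$, $h=(0,\omega b)\in\Omega$ and $x^0=0$. None of these data depends on $U$. Direct substitution gives

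$$P_\Omega F(\xi,\chi)=\omega\,(B^*\chi,\ b-B\xi).\tag{4.8}$$

The unique solution is $(\xi^*,0)$, so $D=\|\xi^*\|$. The residual is the norm of (4.8). The linear part of (4.8) is skew-symmetric, and its singular values are at least $\omega(1-\theta)\ge t\delta/4$.

For the first bound, suppose that $k$ products suffice. Put $k_1=2k+1$ and $\delta=1/k_1$. Either $4k_1+1>d$, or Lemma 4.1 applies after one extra product and gives $\varepsilon\ge te^{-6}/(140k_1)$. Each alternative implies the claim.

For the second bound, take $\delta=\max\{4/(t\tau),16/d\}\le1$. Then (2.2) holds on all of $\Omega$. Lemma 4.2 gives $2k\ge\min\{d/10,\,t\tau L/48\}$, where we used $Ld/192\ge d/10$. ∎

We can now state the main result.

**Theorem 4.2** For every admissible $\Lambda$ and every $\varepsilon>0$,

$$c\,\Phi(1/\varepsilon)-C\le\mathcal C_{res}(\Lambda,\varepsilon)\le C\,\Phi(1/\varepsilon)+C.$$

For every $\tau>0$ and $0<\varepsilon\le\varepsilon_0$,

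$$c\,\Phi(\tau L)-CL\le\mathcal C_{dist}(\Lambda,\tau,\varepsilon)\le C\,\Phi(\tau L)+CL.$$

**Proof** Let $s=1/\varepsilon$ in the first case and $s=\tau L$ in the second. For the upper bounds, choose $t$ with $\nu(t)+st\le\Phi(s)+1$, and apply Theorem 3.1 or Theorem 3.2.

For the lower bounds, we may assume $\Phi(s)>0$. Take $t=\Phi(s)/(2s)$. Then $st=\Phi(s)/2$, and $\nu(t)\ge\Phi(s)/2$ by (1.2). Theorem 4.1 gives the result, except in the second case when $t\tau<4$. There $\Phi(\tau L)<8L$, and the claim is trivial. ∎

**Corollary 4.1** Consider monotone problems in $R^n$ with spectral radius at most $\rho$.

(i) The optimal number of products for $res(x)\le\varepsilon D$ is $\Theta(\min\{n,\sqrt{n\rho/\varepsilon}\})$, up to an additive constant.

(ii) Let (2.2) hold with $\rho\tau\ge1$, let $\varepsilon\le\varepsilon_0$, and let $n$ exceed an absolute constant. The optimal number of products for $dist(x,\Omega^*)\le\varepsilon D$ is

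$$\Theta\left(\min\left\{n,\sqrt{n\rho\tau\ln(1/\varepsilon)}\right\}\right).$$

The upper bounds use no spectral information other than $\rho$. The lower bounds hold when every eigenvalue equals $\rho$.

**Proof** We always have $\nu(t)\le n\min\{1,\rho/t\}$, with equality when every eigenvalue equals $\rho$. In that case $\Phi(s)=\min\{n,2\sqrt{n\rho s}\}$, which gives the lower bound in (i).

For the lower bound in (ii), apply Theorem 4.1 with $t=4\rho\max\{1,\sqrt{n/(\rho\tau L)}\}$. Then $t\tau\ge4$ and

$$t\tau L\ge\nu(t)=\tfrac14\min\{n,\sqrt{n\rho\tau L}\}\ge\tfrac14\sqrt n.$$

For the upper bounds, either read the whole matrix or run Algorithm 3.1 with $t=\sqrt{n\rho/s}$, where $s$ is as in the preceding proof. In (ii), the term $L$ is at most $\sqrt{n\rho\tau L}$ whenever $\rho\tau L\le n$. ∎

By (i), the best guaranteed residual after $k$ products is of order $n\rho D/k^2$ for $C\le k\le cn$.

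**Remark 4.1** Some constraints are needed for Theorem 4.2 to hold for every spectrum. For instance, a monotone matrix with only the eigenvalues $\pm i$ satisfies $G^2=-I$, so the unconstrained problem is solved with one product. The square-root law, however, also appears without constraints, at least for deterministic algorithms.

**Theorem 4.3** Let $\mu>0$, $\Omega=R^n$, $h=\mathbf 1$, $x^0=0$ and $8(k+1)\le n$. For every deterministic algorithm that uses $k$ products, there is an orthogonal $Q$ such that, for $G=Q(T_n+\mu I)Q^T$, its output satisfies

$$\|x-x^*\|\ge\tfrac12\exp\left(-20\mu(k+1)^2/n\right)D.$$

This $G$ is strongly monotone, has the single eigenvalue $1+\mu$, and satisfies (2.2) with $\tau=1/\mu$.

**Proof** Only the inequality needs proof. Let $\pi_j$ be the monic orthogonal polynomials on $\{1,\dots,n\}$, and put $e_j=\pi_{j-1}/\|\pi_{j-1}\|$. These are the discrete Chebyshev polynomials, which satisfy ([21])

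$$\frac{\|\pi_j\|^2}{\|\pi_{j-1}\|^2}=\frac{j^2(n^2-j^2)}{4(4j^2-1)},\qquad1\le j<n.$$

The matrix $T_n$ sends a monic polynomial of degree $j-1$ to a polynomial of degree $j$ with leading coefficient $2/j$. Its symmetric part is $ne_1e_1^T$. So $T_n$ is tridiagonal in the basis $(e_j)$. Its diagonal is $(n,0,\dots,0)$, and its subdiagonal and superdiagonal entries are $a_j$ and $-a_j$, where

$$a_j=\sqrt{(n^2-j^2)/(4j^2-1)}.$$

Following Nemirovsky [9], we choose the orthonormal vectors $Qe_j$ during the run, starting with $Qe_1=e_1$. At query $i$, choose $Qe_{2i}$ so that the query lies in the span of $Qe_1,\dots,Qe_{2i}$, and then choose $Qe_{2i+1}$ arbitrarily. By tridiagonality these choices determine the answer. One more choice places the output in the span of $Qe_1,\dots,Qe_l$, where $l=2k+2$. Complete $Q$ arbitrarily.

The coordinates $\xi_j$ of $x^*$ in the basis $(Qe_j)$ satisfy

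$$a_j\xi_j+\mu\xi_{j+1}-a_{j+1}\xi_{j+2}=0,\qquad1\le j\le n-2.$$

Put $s_j=\max\{|\xi_j|,|\xi_{j+1}|\}$. Since $a_{j+1}\le a_j$, we have $s_j\le(1+\mu/a_j)s_{j+1}$. For $j\le2l\le n/2$ we have $a_j\ge n/(5l)$. Thus $s_j\le e^{5\mu l^2/n}s_{j+l}$ for $j\le l$, and

$$\sum_{j\le l}\xi_j^2\le2e^{10\mu l^2/n}\sum_{j>l}\xi_j^2.$$

It follows that $\|x-x^*\|^2\ge\sum_{j>l}\xi_j^2\ge\frac13e^{-10\mu l^2/n}D^2$. ∎

Finally we turn to the hypothesis of [1]. The map $F$ is *pseudomonotone* on $\Omega$ if, for $x,y\in\Omega$, the inequality $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

**Theorem 4.4** Let $\Lambda$ be any list of $n$ complex numbers closed under conjugation, for example all zeros, and let $\tau>0$. Consider pseudomonotone instances that have spectrum $\Lambda$ and satisfy (2.2). At least $cn-C$ products are needed to guarantee $dist(x,\Omega^*)\le\varepsilon_0D$, even for randomized algorithms and even when $\Omega$ is a full-dimensional box.

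**Proof** Let $d=\lfloor(n-1)/16\rfloor$. We may assume $d\ge16$. Put $\delta=16/d$, $t=4/(\delta\tau)$ and $\mu=\varepsilon_0/\tau$.

Let $J_0$ be a block diagonal skew-symmetric matrix of order $n-1$ with simple eigenvalues $\pm it,\pm2it,\dots$, together with $0$ if $n-1$ is odd. The last paragraph of the proof of Theorem 2.2 gives it a compression (2.3) with $l=4d$. Apply the construction of Theorem 4.1 to $J_0$. We obtain maps $Q_U$, a subspace $\Omega_0\subseteq R^{n-1}$ of dimension $4d$, a vector $h_0$, and a solution $x^*$ with $\|x^*\|\le2/\delta$. The compressed matrix $Z$ on $\Omega_0$ is skew-symmetric, with singular values at least $1/\tau$.

We border $A=J_0+\mu I$ as in [22]. Its eigenvalues are distinct, so it has a real cyclic vector $u$. For $G_0=\begin{pmatrix}A&u\\v^T&\alpha\end{pmatrix}$,

$$\det(zI-G_0)=(z-\alpha)\det(zI-A)-v^T\operatorname{adj}(zI-A)u.$$

Since $u$ is cyclic, the last term ranges over all real polynomials of degree at most $n-2$ as $v$ varies. So we can choose $v$ and $\alpha$ to give $G_0$ the spectrum $\Lambda$. Extend $Q_U$ by fixing the last coordinate, and put $G_U=Q_U^TG_0Q_U$.

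Take an orthonormal basis $e_1,\dots,e_n$ whose first $4d$ vectors span $\Omega_0$ and whose last vector is the bordering direction. For a large number $\gamma$, independent of $U$, put

$$\Omega=[-25/\delta,25/\delta]^{4d}\times[0,1]^{n-4d},\qquad h=h_0+\gamma\sum_{j>4d}e_j+\gamma^2e_n,\qquad x^0=0.$$

As $\gamma\to\infty$, $F(x)/\|F(x)\|\to e_n$ uniformly in $U$ and $x\in\Omega$. The quadratic form of $G_U$ equals $\mu\|\cdot\|^2$ on $e_n^\perp$, and $\|G_U\|=\|G_0\|$. So for large $\gamma$ this form is positive definite on $F(x)^\perp$ for every $x\in\Omega$.

This implies pseudomonotonicity (compare [23]). Indeed, suppose that $\langle F(y),x-y\rangle\ge0>\langle F(x),x-y\rangle$. Then $(x-y)^TG_U(x-y)<0$, while $x-y$ is orthogonal to $F$ at some point of the segment $[x,y]$. This is a contradiction.

Next we check (2.2). For large $\gamma$, we have $F_j(x)>\operatorname{diam}(\Omega)/\tau$ on $\Omega$ for all $j>4d$. If such a coordinate $x_j$ is positive, then $res(x)\ge F_j(x)$. In that case (2.2) holds at $x$, and $x$ is not a solution.

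On $\Omega\cap\Omega_0$ the problem is strongly monotone, with solution $x_\mu=(Z+\mu I)^{-1}Zx^*$. This point satisfies

$$D=\|x_\mu\|\le\|x^*\|\le2/\delta,\qquad\|x_\mu-x^*\|\le\mu\tau\|x^*\|=\varepsilon_0\|x^*\|.$$

For $x\in\Omega_0$ with $\|x\|\le12D$, the first $4d$ box constraints are inactive. Hence $res(x)=\|(Z+\mu I)(x-x_\mu)\|\ge\|x-x_\mu\|/\tau$, and (2.2) holds.

An output within $\varepsilon_0D$ of $x_\mu$ is within $2\varepsilon_0\|x^*\|\le e^{-34}\|x^*\|$ of $x^*$. By Lemma 4.2, producing it takes at least $d/20$ products with $G_U$ or $G_U^T$.

To write the instance in the form (1.1), take $f(x)=(x,1)$ and $g(x)=(F(x),0)$, and let $K$ be the cone generated by $\Omega\times\{1\}$. Then $M^TN=G_U$, and $x_\mu$ solves (1.1) because $\langle F(x_\mu),x_\mu\rangle=0$. ∎

## V. CONCLUSION

The proposal of [1], to take the step size from eigenvalues, can be made to work for monotone problems, and the function $\Phi$ in (1.2) describes the best result it can give. In the setting of Corollary 4.1(ii), when $\rho\tau\ln(1/\varepsilon)\le n$, the optimal cost is the geometric mean of the dimension $n$ and $\rho\tau\ln(1/\varepsilon)$, up to constants. For pseudomonotone problems, even the full spectrum saves at most a constant factor, in the worst case, over reading the whole matrix.

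Our upper bounds count matrix products and do not charge for the explicit subproblems (3.1). We leave open their arithmetic cost for particular cones, and whether Theorem 4.3 extends to randomized algorithms.
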